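\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Learning without a Small-Ball Condition for General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$ and let $Y$ be an unknown target. Using $N$ independent copies of $(X,Y)$, one would like to approximate the function $f^*$ that minimizes the risk $\E\ell(f(X)-Y)$ in $F$. The simplest candidate is given by empirical risk minimization (ERM): $\hat f$ minimizes $P_N\ell(f(X)-Y)$ in $F$, where $P_N$ is the empirical mean. In this article $F$ is always convex, and the loss $\ell$ is a convex function on $\R$ with a minimum at $0$.

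Fix a choice of subgradients $\ell'$, set $\xi=f^*(X)-Y$ and put
$$
Q(v,u)=\ell(v+u)-\ell(v)-\ell'(v)u\ge0 .
$$
For $h=f-f^*$, the excess loss ${\cal L}_f=\ell(f(X)-Y)-\ell(\xi)$ is the sum of a multiplier component ${\cal M}_h=\ell'(\xi)h(X)$ and a quadratic component ${\cal Q}_h=Q(\xi,h(X))$. Mendelson \cite{M15,M18} observed that the latter only has to be bounded from below, and that this does not require concentration. He used the following property instead.

\begin{Definition}
A class $H\subset L_2(\mu)$ satisfies the small-ball condition with constants $\kappa$ and $\eps$ if $Pr(|h(X)|\ge\kappa\|h\|_{L_2})\ge\eps$ for all $h\in H$.
\end{Definition}

His estimate has two parameters, one for each component. Let $D$ be the unit ball of $L_2(\mu)$, let $(G_h)$ be the canonical gaussian process and let $(\eps_i)$ be independent random signs. The intrinsic parameter $r_Q(\zeta_1,\zeta_2)$ is the level above which
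\begin{equation}\label{eq:rQ}
\E\sup_{h\in(F-F)\cap rD}G_h\le\zeta_1r\sqrt N,\qquad
\E\sup_{h\in(F-F)\cap rD}\Big|\sum_{i=1}^N\eps_ih(X_i)\Big|\le\zeta_2rN .
\end{equation}
Next, call $s>0$ a {\it $(\zeta,\delta)$-multiplier radius} if, with probability at least $1-\delta$,
\begin{equation}\label{eq:rM}
\sup_{h\in(F-f^*)\cap sD}|P_N{\cal M}_h-\E{\cal M}_h|\le\zeta s^2 .
\end{equation}
The external parameter $r_M$ is a fixed point of the symmetrized version of this process. All that is used about it is that $2r_M(\zeta/4,\delta/2)$ is a $(\zeta,\delta)$-multiplier radius \cite[proof of Lemma 5.2]{M18}. The following is our benchmark.

\begin{Theorem}\label{thm:old} {\rm \cite[Theorem 5.8]{M18}}
Let $F-F$ satisfy the small-ball condition with constants $\kappa,\eps$, and let $\E{\cal M}_h\ge0$ on $F-f^*$. Let $\ell$ be even, piecewise smooth, and strongly convex in $[-\gamma,\gamma]$ with constant $\theta$. Put $r_Q=r_Q(c_1,c_2)$ and $r_M=r_M(c_3\theta,\delta/2)$. If $\|\xi\|_{L_2}\le c_0\gamma$ and $r_M\le\gamma$, then with probability at least $1-\delta-2\exp(-c\eps^2N)$,
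$$
\|\hat f-f^*\|_{L_2}\le2\max\{r_Q,r_M\}.
$$
Here $c$ is absolute and $c_0,\dots,c_3$ depend on $\kappa,\eps$. The proof gives $c_1\sim\kappa\eps^{3/2}$, $c_2\sim\kappa\eps$ and $c_3\sim\kappa^2\eps$.
\end{Theorem}

Although it allows heavy tails, Theorem \ref{thm:old} still depends on the good behaviour of $\mu$ in three ways.
\begin{description}
\item{$\bullet$} The small-ball condition is false for a class containing functions with arbitrarily small supports, and its constants deteriorate with the dimension for histograms and wavelets \cite{Sau}.
\item{$\bullet$} Even when the condition holds, one sample point at which class members are very large may make $r_Q$ as large as the diameter of $F$.
\item{$\bullet$} The same is true of $r_M$. A Lipschitz loss bounds the multipliers $\ell'(\xi_i)$ but not the values $h(X_i)$. Accordingly, the gaussian rates obtained in \cite{M18} for the Huber loss are restricted to subgaussian classes.
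\end{description}

\begin{Problem}\label{prob}
Find an estimate on the error of ERM that holds for every convex class and every measure $\mu$, that is insensitive to a few wild sample points, and that contains Theorem \ref{thm:old}.
\end{Problem}

Such an estimate cannot be stated in $L_2$. If $F=\{x\mapsto ax:a\in\R\}$ and $X$ is the indicator of an event of probability $N^{-2}$, a typical sample says nothing about $a$. We therefore use the truncated distance
$$
\|h\|_{(t)}^2=\E\min\{h^2(X),t^2\}.
$$
When a small-ball condition is available, one returns to $L_2$ using
\begin{equation}\label{eq:convert}
\|h\|_{(t)}^2\ge\eps\min\{\kappa^2\|h\|_{L_2}^2,t^2\}.
\end{equation}

\subsection{What is known beyond the benchmark}

In \cite{M21} the small-ball condition is replaced by a `stable lower bound', which is verified under uniform integrability or boundedness in $L_p$ for some $p>2$. The offset complexities of Liang, Rakhlin and Sridharan \cite{LRS} control ERM for the squared loss when the class is bounded (see also \cite{KRV}), or when a lower isometry bound is assumed. For Lipschitz losses, Chinot, Lecu\'e and Lerasle \cite{CLL} use a local Bernstein condition. Their result for ERM concerns subgaussian classes, and for heavier tails they turn to median-of-means procedures. The rates of these procedures, like those of tournaments \cite{LugM}, are given by Rademacher averages as in \eqref{eq:rQ}. Bartl and Mendelson \cite{BM} avoid these averages for the squared loss. Their procedure is not ERM, and requires an $L_4$--$L_2$ norm equivalence and approximate knowledge of the $L_2(\mu)$ metric.

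Estimates with no assumption on $\mu$ are known for the squared loss in a linear space of finite dimension. The bound for truncated least squares in \cite[Chapter 11]{GKKW} has a logarithmic factor, which Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} removed, in expectation, by a leave-one-out identity. For a fixed design, Madrid Padilla and Chatterjee \cite{PC} bound the in-sample error of quantile regression in a convex set, without moment assumptions, by the width of a `Huber ball'. They compare that width with the usual gaussian one for particular classes.

We are not aware of a solution to Problem \ref{prob} for general convex classes, even for the squared loss.

\subsection{A smaller intrinsic parameter}

Let $H$ be a convex, centrally symmetric class of functions. For $\bx=(x_1,\dots,x_n)\in\Omega^n$ and $H'\subset H$ put $R(H')=\E\sup_{h\in H'}\sum_{i}\eps_ih(x_i)$. Rather than intersecting $H$ with a ball, we cut it by linear constraints and pay one unit for each.

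\begin{Definition}\label{def:dim}
The dimension of $H$ on $\bx$ at the scale $t>0$ is
$$
d_t(\bx)=\inf_E\big\{{\rm codim}\,E+t^{-1}R(H\cap E)\big\},
$$
where $E$ ranges over the linear subspaces of ${\rm span}\,H$. Set $d_N(t)=\E d_t(X_1,\dots,X_N)$. Unless stated otherwise, $H=F-F$.
\end{Definition}

A wild sample point adds at most $1$ to $d_t$, since it is removed by the constraint $h(x_i)=0$. We will also see that, up to a constant factor and an additive $t^2/N$, the quantity $t^2d_N(t)/N$ is at most the classical rate for least squares with a fixed design and gaussian noise of variance $t^2$. Our results are as follows.

\begin{description}
\item{$\bullet$} {\it The quadratic component needs no assumption on $\mu$} (Theorem \ref{thm:quad}). For $x\ge1$, with probability at least $1-e^{-x}$, every $h\in F-F$ satisfies
$$
\|h\|_{(t)}^2\lesssim P_N\min\{h^2,t|h|\}+t^2\,\frac{d_N(t)+x}{N}.
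$$
\item{$\bullet$} {\it Theorem \ref{thm:old} extends to all convex classes and all measures} (Theorem \ref{thm:main}), with the error measured in the truncated distance. Under a small-ball condition one obtains the $L_2$ estimate, with $r_Q$ replaced by any $r$ for which $d_N(\kappa r)\le c\eps N$. Up to the choice of constants this is never worse, and it may be better by a power of $N$.
\item{$\bullet$} {\it For Lipschitz losses, $r_M$ can be removed too} (Theorem \ref{thm:lip}). Consider, for example, the Huber loss with parameter $3\sigma$, and noise that is symmetric given $X$. If $\E(|\xi|\,|X)\le\sigma$, then for every convex class and every $\mu$,
$$
\E\|\hat f-f^*\|_{(\sigma)}^2\lesssim\sigma^2\,\frac{d_N(\sigma)+1}{N}.
$$
If the noise is subexponential, the squared error is at most of order $\sigma^2(d_N(\sigma)+\log(e/\delta))/N$ with probability $1-\delta$. The moment conditions are essentially necessary.
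\end{description}

We do not claim that these rates are minimax for every class, or that they always match those of procedures, like that of \cite{BM}, which are given more information. No attempt is made to optimize the absolute constants.

\subsection{Notation}

We write $c,c_1,\dots$ for positive absolute constants that may change between appearances, and $c(\beta)$ for a constant depending only on $\beta$. The notation $A\lesssim B$ means $A\le cB$. For a random variable $Z$, $\|Z\|_p=(\E|Z|^p)^{1/p}$. Functions are defined pointwise. As in \cite{M18}, we assume that minimizers exist and ignore questions of measurability.

Let $\tau(u)=\max\{-1,\min\{u,1\}\}$, and let $\rho(u)=u^2/2$ for $|u|\le1$ and $\rho(u)=|u|-1/2$ otherwise. Then $\rho$ is convex and $1$-Lipschitz, and
\begin{gather*}
\tau^2(u)\le\min\{u^2,|u|\}\le2\rho(u),\qquad |u-\tau(u)|\le\rho(u)\le\min\{u^2,|u|\},\\
|u|\le\rho(u)+1/2,\qquad \rho(u+v)\le2\rho(u)+v^2 .
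\end{gather*}
For $p\ge1$ put $\Phi_p(z)=(1+z/p)_+^p-1$. This function is convex and nondecreasing, and $z\le\Phi_p(z)\le e^z-1$.

\subsection{Organization}

Section \ref{sec:pre} contains the basic properties of $d_t$. The main tool, a contraction principle that uses the convexity of the indexing class, is proved in Section \ref{sec:contraction}. It is applied to the quadratic component in Section \ref{sec:quad}, and the main theorem follows in Section \ref{sec:error}. Section \ref{sec:lip} deals with Lipschitz losses and with examples.

\section{Preliminary estimates}\label{sec:pre}

We use four known facts.
\begin{description}
\item{(F1)} {\it Contraction} \cite[Theorem 4.12 and its proof]{LT}. If $K\subset\R^n$ and the $\varphi_i$ are $1$-Lipschitz, then $\E\sup_{v\in K}\sum\eps_i\varphi_i(v_i)\le\E\sup_{v\in K}\sum\eps_iv_i$.
\item{(F2)} {\it Concentration} \cite[Theorem 6.10]{BLM}. If $Z=\sup_{v\in K}\sum\eps_iv_i$ and $\sum v_i^2\le a$ on $K$, then $Pr(Z>\E Z+s)\le\exp(-s^2/8a)$ for $s>0$.
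\item{(F3)} {\it Control by two points} \cite[Theorem 3.1.1]{Tal}. For $B\subset\Omega^N$ let $\Gamma(\bx)=\min_{y,z\in B}|\{i:x_i\notin\{y_i,z_i\}\}|$. Under a product measure, $Pr(\Gamma\ge j)\le2^{-j}Pr(B)^{-2}$.
\item{(F4)} {\it The low $M^*$ estimate} \cite{PT}, \cite[Theorem 5.8]{Pis}. Let $K$ be a convex, centrally symmetric subset of a Hilbert space with unit ball $B$. If $\E\sup_{K\cap rB}G\le r\sqrt m$, then ${\rm span}\,K$ has a subspace $E$ of codimension at most $c(1+m)$ for which $K\cap E\subset rB$.
\end{description}
In Sections \ref{sec:pre}--\ref{sec:quad}, $H$ is an arbitrary convex, centrally symmetric class.

\subsection{Properties of the dimension}

\begin{Lemma}\label{lem:dim}
The quantity $d_t(\bx)$ does not increase when $t$ grows or when points are deleted from $\bx$. It is subadditive under concatenation of samples, and it is bounded both by the number of points and by $\dim{\rm span}\,H$. If $Pr(d_t(X_1,\dots,X_N)\le m)\ge1/2$, which is true for $m=2d_N(t)$, then
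$$
\|d_t(X_1,\dots,X_N)\|_p\le2m+cp\qquad\mbox{for all } p\ge1 .
$$
\end{Lemma}

\proof
Deleting points does not increase $R$, by Jensen's inequality. For subadditivity, intersect the subspaces chosen for the two samples. The two upper bounds correspond to $E=\{h:h(x_i)=0\mbox{ for all }i\}$ and to $E=\{0\}$. If $B=\{d_t\le m\}$, these properties give $d_t(\bx)\le2m+\Gamma(\bx)$, and (F3) applies.
\endproof

Thus $d_t$ has an exponential upper tail for every $\mu$. It is also dominated by the familiar parameters.

\begin{Lemma}\label{lem:compare}
Let $H=F-F$.
\begin{description}
\item{1.} If $r>r_Q(\zeta_1,\zeta_2)$, then $d_N(t)\le c(1+\zeta_1^2N)+\zeta_2rN/t$.
\item{2.} Let $(g_i)$ be independent standard gaussians. If, with probability at least $1/2$,
\begin{equation}\label{eq:fixed}
\E_g\sup_{h\in H,\ P_Nh^2\le r^2}\ \frac tN\sum_{i=1}^Ng_ih(X_i)\le r^2,
\end{equation}
then $t^2d_N(t)/N\lesssim r^2+t^2/N$.
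\end{description}
\end{Lemma}

\proof
By (F4) in $L_2(\mu)$ and the first inequality in \eqref{eq:rQ}, there is a subspace $E$ of codimension at most $c(1+\zeta_1^2N)$ with $H\cap E\subset rD$. By the second inequality, $\E R(H\cap E)\le\zeta_2rN$.

For the second part, fix a sample satisfying \eqref{eq:fixed}, and apply (F4) to $\{(h(X_i))_{i=1}^N:h\in H\}$ with the radius $r\sqrt N$ and $m=Nr^2/t^2$. The preimage $E$ of the resulting subspace has codimension at most $c(1+m)$, and $P_Nh^2\le r^2$ on $H\cap E$. Since gaussian averages dominate Rademacher ones, $R(H\cap E)\le\sqrt{\pi/2}\,tm$. Now use Lemma \ref{lem:dim} with $p=1$.
\endproof

Condition \eqref{eq:fixed} is the usual critical inequality for least squares with a fixed design \cite[Chapter 13]{Wai}.

\subsection{Bounded functions of the class}

\begin{Lemma}\label{lem:bounded}
Let $0<b\le1$, and let $\varphi_1,\dots,\varphi_n$ be $1$-Lipschitz functions with $\varphi_i(0)=0$ and $|\varphi_i|\le1$. For all $\bx\in\Omega^n$ and $p\ge1$,
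$$
\Big\|\sup_{h\in H}\sum_{i=1}^n\big(\eps_i\varphi_i-b\rho\big)(h(x_i))\Big\|_p\le c(b)\,(d_1(\bx)+p).
$$
\end{Lemma}

\proof
Write $h_i=h(x_i)$ and $k=d_1(\bx)+1$, and choose $E$ with ${\rm codim}\,E+R(H\cap E)\le k$. For $T\ge k$ put
$$
H_T=\Big\{h\in H:\sum\rho(h_i)\le T\Big\},\qquad Z_T=\sup_{h\in H_T}\sum\eps_i\varphi_i(h_i).
$$
The image $B$ of $H_T$ in the quotient by $E$ is a convex, centrally symmetric set of dimension at most $k$. Let $0<\eta\le1$. By the volumetric estimate for the gauge of $B$ (modulo its kernel), $B$ is covered by at most $(5/\eta)^k$ translates of $\eta B$ with centres in $B$. Lift the centres to functions $h^j\in H_T$. Every $h\in H_T$ is then of the form $h^j+\eta h'+e$, with $h'\in H_T$ and $e\in E$, and $e=h-h^j-\eta h'\in3H$. Hence $H_T$ is the union of the sets
$$
H_T^j=H_T\cap\big(h^j+\eta H_T+3(H\cap E)\big),
$$
each of which satisfies $R(H_T^j)\le\eta R(H_T)+3k$. Also, $\sum\varphi_i^2(h_i)\le2T$ on $H_T$. By (F1), (F2) and the union bound, for $s>0$,
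\begin{equation}\label{eq:pieces}
Pr\big(Z_T>\eta R(H_T)+3k+s\big)\le(5/\eta)^k\exp(-s^2/16T).
\end{equation}

We use \eqref{eq:pieces} twice. First, take $\varphi_i=\tau$ and $\eta=1/2$. Integrating, and recalling that $|u-\tau(u)|\le\rho(u)$,
$$
R(H_T)\le T+\tfrac12R(H_T)+3k+c\sqrt{kT}.
$$
Since $\sum|h_i|\le T+n/2$ on $H_T$, the average $R(H_T)$ is finite. Therefore $R(H_T)\le c_1T$, with $c_1\ge1$.

Second, take the given $\varphi_i$, $\eta=b/(12c_1)$ and $s=bT/12$. There is $c_2=c_2(b)\ge1$ such that $Pr(Z_T>bT/4)\le\exp(-T/c_2)$ whenever $T\ge c_2k$. Let $z\ge c_2k$. With probability at least $1-2\exp(-z/c_2)$, we have $Z_T\le bT/4$ for all $T=2^jz$, $j\ge0$. On that event the sum in the statement is at most $z$ on $H_z$, and is negative on each shell $H_{2^jz}\setminus H_{2^{j-1}z}$, $j\ge1$. The supremum is nonnegative because $0\in H$, and the claim follows by integrating the tail.
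\endproof

\section{A contraction principle for convex classes}\label{sec:contraction}

In Lemma \ref{lem:bounded} every coordinate carries a penalty. In our applications some do not: points outside the sample, and points where the noise falls in a region in which the loss is linear. There, $h$ may be arbitrarily large at no cost. The next result shows that this is harmless if those coordinates are selected at random and the gain from each has an integrable upper bound.

\begin{Theorem}\label{thm:contraction}
Let $p\ge1$ and let $(\varphi_i,\Lambda_i,V_i,b_i)_{i=1}^n$ be independent random quadruples. Here $\Lambda_i,b_i\in[0,1]$, and $\varphi_i$ is a concave, $\Lambda_i$-Lipschitz function with $\varphi_i(0)=0$ and $\varphi_i\le V_i$. Assume that for every $i$,
$$
\E\varphi_i(u)\le0\ \mbox{ for all }u\in\R,\qquad \E\Lambda_i+\E\Phi_p(V_i)\le\frac{\E b_i}{700}.
$$
Then, for every $\bx\in\Omega^n$,
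$$
\Big\|\sup_{h\in H}\sum_{i=1}^n(\varphi_i-b_i\rho)(h(x_i))\Big\|_p\le c\,(d_1(\bx)+p).
$$
\end{Theorem}

As in the proof of the classical contraction principle \cite{LT}, we replace the summands one at a time. What convexity adds is that the best total of the remaining summands is a {\it concave} function of $h(x_i)$. For a concave function, the gain from a Lipschitz perturbation that is bounded above can be estimated by the gain from the two penalized perturbations
$$
\chi_\pm(u)=40(\pm u-2\rho(u)).
$$

\begin{Lemma}\label{lem:one}
Let $a$ be a continuous concave function on a compact interval, with maximum $0$, and write $S(\varphi)=\max(a+\varphi)$. Let $\Psi$ be convex and nondecreasing, with $y\le\Psi(y)\le2(e^{y/2}-1)$. Let $(\varphi,\Lambda,V,b)$ be a quadruple as in Theorem \ref{thm:contraction}, with $\E\varphi\le0$ and $\E\Lambda+\E\Psi(V)\le\alpha\le\E b/700$. Then
$$
\E\Psi\Big(S\Big(\frac{\varphi-b\rho}2\Big)\Big)\le\frac\alpha2\Big(\Psi(S(\chi_+))+\Psi(S(\chi_-))\Big).
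$$
\end{Lemma}

\proof
Let $u_\pm$ maximize $a(u)\pm u$. Adding the two optimality inequalities shows that $u_-\le u_+$. Put $U=[u_-,u_+]$, let $u_*$ be the point of $U$ nearest to $0$, and set
$$
w=\min\{1,u_+-u_-\},\qquad\Delta=-S(-\rho)\ge0,\qquad\Delta'=-\Psi(-\Delta)\ge\tfrac12\min\{\Delta,1\}.
$$
For $u>u_+$ one has $a(u)\le a(u_+)-(u-u_+)$, and similarly to the left of $u_-$. Hence, if $\psi$ is $1$-Lipschitz, $a+\psi$ attains its maximum in $U$. By concavity and the optimality of $u_\pm$, the chords of $a$ inside $U$ have slopes in $[-1,1]$, so $a$ is $1$-Lipschitz on $U$. We claim that
\begin{equation}\label{eq:ustar}
\rho(u_*)\le\Delta\qquad\mbox{and}\qquad a(u_*)\ge-\Delta-w .
\end{equation}
Indeed, $-\Delta=a(v)-\rho(v)$ for some $v\in U$, which gives the first inequality. If $w<1$, then $a(u_*)\ge-w$, because $a$ attains its maximum in $U$. If $w=1$, use $|v-u_*|\le|v|$ to get $-\Delta\le a(u_*)+|v|-\rho(v)\le a(u_*)+1/2$.

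\smallskip
{\it The right-hand side.} Choose $v_-\le u_*\le v_+$ in $U$ with $v_+-v_-=w/4$. By \eqref{eq:ustar}, $\rho(v_+)+\rho(v_-)\le4\Delta+w/16$. Evaluating $a+\chi_\pm$ at $v_\pm$,
$$
\frac{S(\chi_+)+S(\chi_-)}2\ge\Big(-\Delta-w-\frac w8\Big)+5w-40\Big(4\Delta+\frac w{16}\Big)\ge w-161\Delta .
$$
If $\Delta\le1$, then $\Psi(w-161\Delta)\ge w-161\Delta\ge w-322\Delta'$. If $\Delta>1$, then $w\le2\Delta'$, and by convexity $\Psi(w-161\Delta)\ge\Psi(-161\Delta)\ge-161\Delta'\ge w-163\Delta'$. By Jensen's inequality, the right-hand side in the lemma is at least $\alpha(w-322\Delta')$.

\smallskip
{\it The left-hand side.} We first show that
\begin{equation}\label{eq:gain}
\E\Psi(S(\varphi))\le\alpha(2w+4\Delta').
\end{equation}
If $w=1$ or $|u_*|>1$, then $2w+4\Delta'\ge1$ by \eqref{eq:ustar}, and \eqref{eq:gain} follows from $S(\varphi)\le V$. Otherwise,
$$
S(\varphi)\le\max_U\varphi\le y:=\varphi(u_*)+\Lambda w,\qquad|y|\le\Lambda(|u_*|+w)\le2 .
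$$
In this range $\Psi(y)\le y+y^2/2\le y+\Lambda(u_*^2+w)$. Since $\E\varphi(u_*)\le0$ and $u_*^2=2\rho(u_*)\le2\min\{\Delta,1\}\le4\Delta'$, \eqref{eq:gain} holds here as well.

Finally, $S$ and $\Psi$ are convex and vanish at $0$, so $\Psi(S(-b\rho))\le\Psi(-b\Delta)\le-b\Delta'$. Thus the left-hand side in the lemma is at most
$$
\tfrac12\E\Psi(S(\varphi))+\tfrac12\E\Psi(S(-b\rho))\le\alpha(w+2\Delta')-350\alpha\Delta'\le\alpha(w-322\Delta').
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:contraction}.}
By separability and monotone convergence, we may replace $\{(h(x_i))_{i=1}^n:h\in H\}$ by a convex polytope $K$ inside it, with $0\in K$. Let $\psi_i=(\varphi_i-b_i\rho)/2$ and $\alpha_i=\E b_i/700$. Independently of everything else, let $\psi_i'$ equal $\chi_+$ or $\chi_-$, each with probability $\alpha_i/2$, and $0$ otherwise. Put
$$
Z=\max_{v\in K}\sum\psi_i(v_i),\qquad Z'=\max_{v\in K}\sum\psi_i'(v_i).
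$$
We claim that $\E(2p+Z)^p\le\E(2p+Z')^p$.

Replace $\psi_i$ by $\psi_i'$ for $i=1,\dots,n$ in turn. At the $i$-th step, condition on the other summands, and let $A(v)$ be their sum. It is concave and $A(0)=0$. Put $M=\max_KA\ge0$ and
$$
a(u)=\max\{A(v):v\in K,\ v_i=u\}-M .
$$
Since $K$ is convex and compact, $a$ is concave and upper semicontinuous on a compact interval, and therefore continuous. If the $i$-th summand is $\psi$, the maximum of the whole sum is $M+S(\psi)\ge0$, and
$$
(2p+M+S(\psi))^p=(2p+M)^p\big(1+\lambda\Psi(S(\psi))\big),
$$
where $\lambda=p/(2p+M)\le1/2$ and $\Psi(y)=\Phi_p(\lambda y)/\lambda$. Observe that $y\le\Psi(y)\le(e^{\lambda y}-1)/\lambda\le2(e^{y/2}-1)$ and that $\Psi\le\Phi_p$. By Lemma \ref{lem:one}, $\E\Psi(S(\psi_i))\le\E\Psi(S(\psi_i'))$, which proves the claim.

It follows that $\|Z\|_p\le2p+\|Z'\|_p$. Conditioned on $I=\{i:\psi_i'\ne0\}$, the signs in $(\psi_i')_{i\in I}$ are independent and symmetric, and $\chi_\pm\le40(\pm\tau-\rho)$. Apply Lemma \ref{lem:bounded} to $(x_i)_{i\in I}$, whose dimension is at most $d_1(\bx)$.
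\endproof

\section{A lower estimate on the quadratic process}\label{sec:quad}

\begin{Theorem}\label{thm:quad}
Let $H$ be convex and centrally symmetric, let $(X,Y)$ have any distribution, and let $A\subset\Omega\times\R$ be measurable. There is an absolute constant $c$ such that, for all $t>0$ and $p\ge1$,
$$
\Big\|\sup_{h\in H}\Big(\E\IND_A\min\{h^2,t^2\}-cP_N\IND_A\min\{h^2,t|h|\}\Big)\Big\|_p\le ct^2\,\frac{d_N(t)+p}N .
$$
In particular, for $x\ge1$ and $c_1=ec$, with probability at least $1-e^{-x}$, every $h\in H$ satisfies
\begin{equation}\label{eq:quad}
\E\IND_A\min\{h^2,t^2\}\le c_1P_N\IND_A\min\{h^2,t|h|\}+c_1t^2\,\frac{d_N(t)+x}N .
\end{equation}
\end{Theorem}

The proof compares the sample with a small ghost sample. The first step is carried out on a fixed set of points.

\begin{Lemma}\label{lem:split}
Let $(\delta_i)_{i=1}^n$ be independent $\{0,1\}$-valued variables with mean $q=10^{-4}$. For all $\bx\in\Omega^n$ and $p\ge1$,
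$$
\Big\|\sup_{h\in H}\sum_{i=1}^n\Big(\delta_i\frac{\tau^2}2-(1-\delta_i)\rho\Big)(h(x_i))\Big\|_p\le c\,(d_1(\bx)+p).
$$
\end{Lemma}

\proof
As $\tau^2$ is not concave, we first replace it by $\omega_\pm(u)=\min\{\pm u,1\}$. For all $u,v\in\R$,
\begin{equation}\label{eq:pair}
\tfrac12\tau^2(u)-\rho(v)\le\max\{\omega_+(u)+\omega_-(v),\ \omega_-(u)+\omega_+(v)\}.
\end{equation}
To see this, assume by symmetry that $u\ge v$. If $v>1$, the left-hand side equals $1-v=\omega_+(u)+\omega_-(v)$. If $u<-1$, it equals $1+v\le1+u=\omega_+(u)+\omega_-(v)$. In the remaining case it is at most $(\tau^2(u)-\tau^2(v))/2\le\tau(u)-\tau(v)=\omega_+(u)+\omega_-(v)$.

Fix all the summands except the $i$-th. Let $s_1,s_2,s_+,s_-\ge0$ be the values of the supremum when the $i$-th summand is $\tau^2/2$, $-\rho$, $\omega_+$ and $\omega_-$, respectively. By \eqref{eq:pair}, $s_1+s_2\le s_++s_-$. Since $-\rho\le\tau^2/2\le\max\{\omega_+,\omega_-\}$, also $s_2\le s_1\le\max\{s_+,s_-\}$. By weak majorization, $s_1^p+s_2^p\le s_+^p+s_-^p$.

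Therefore the $p$-th moment does not decrease if each summand in turn is replaced by one that equals $\omega_+$, $\omega_-$ and $-\rho$ with probabilities $q$, $q$ and $1-2q$. Apply Theorem \ref{thm:contraction}, taking $(\varphi_i,\Lambda_i,V_i,b_i)=(\omega_\pm,1,1,0)$ in the first two cases and $(0,0,0,1)$ in the third. Its assumptions hold because $\omega_++\omega_-\le0$ and $2q(1+\Phi_p(1))\le6q\le(1-2q)/700$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:quad}.}
By scaling, assume that $t=1$. Write $\tilde h(x,y)=h(x)\IND_A(x,y)$ and put
$$
U=\sup_{h\in H}\Big(\frac{qN}4\E\tau^2(\tilde h)-\sum_{i=1}^N\rho(\tilde h(X_i,Y_i))\Big)\ge0 .
$$
Take an independent sample $(X_i',Y_i')_{i=1}^N$ and independent selectors $(\delta_i)$ with mean $q$. Let $W_i=(X_i',Y_i')$ if $\delta_i=1$ and $W_i=(X_i,Y_i)$ otherwise, and set
$$
Z=\sup_{h\in H}\sum_{i=1}^N\Big(\delta_i\frac{\tau^2}2-(1-\delta_i)\rho\Big)(\tilde h(W_i)).
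$$
The $W_i$ are independent copies of $(X,Y)$, and are independent of the selectors. Condition on them and apply Lemma \ref{lem:split} to the points with $W_i\in A$. Together with Lemma \ref{lem:dim}, this gives $\|Z\|_p\lesssim d_N(1)+p$.

Let $z\ge2$. Fix a sample $(X_i,Y_i)_{i=1}^N$ for which $U>z$, and a function $h$ exhibiting this. The variable $\sum\delta_i\tau^2(\tilde h(X_i',Y_i'))$ has mean $m=qN\E\tau^2(\tilde h)>8$ and variance at most $m$. By Chebyshev's inequality it is at least $m/2$ with probability at least $1/2$, and in that case $Z>z$. Hence $Pr(U>z)\le2Pr(Z>z)$, and $\|U\|_p\le2+2\|Z\|_p$. The first assertion follows because $\rho(u)\le\min\{u^2,|u|\}$. The second is Markov's inequality with $p=x$.
\endproof

\section{Error estimates}\label{sec:error}

We can now formulate the main result. Fix $\theta,\gamma>0$ and let
$$
A=\big\{Q(\xi,u)\ge\theta u^2\ \mbox{ for all }|u|\le\gamma\big\}
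$$
be the event that the loss is curved around the value of the noise. The noise may depend on $X$ in any way. Following \cite{LRS}, we measure the multiplier component by an offset supremum,
$$
{\cal O}_N=\sup_{h\in F-f^*}\Big(-P_N{\cal M}_h-\frac12P_N{\cal Q}_h\Big),
$$
which involves only the values of $h$ on the sample.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_0$ and $c_1$ such that the following is true for every convex class $F$, every convex loss and every distribution of $(X,Y)$.
\begin{description}
\item{1.} For $0<t\le\gamma$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$
\E\IND_A\min\{(\hat f-f^*)^2,t^2\}\le c_1\Big(\frac{2{\cal O}_N}\theta+t^2\,\frac{d_N(t)+x}N\Big),
$$
where the expectation is conditioned on the sample.
\item{2.} Assume that $F-f^*$ satisfies the small-ball condition with constants $\kappa,\eps$, that $\E{\cal M}_h\ge0$ on $F-f^*$, and that $Pr(A)\ge1-\eps/2$. Let $s\le\gamma/\kappa$ be a $(c_0\theta\kappa^2\eps,\delta)$-multiplier radius, and let $r_d>0$ satisfy
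$$
d_N(\kappa r_d)\le c_0\eps N .
$$
Then, with probability at least $1-\delta-3\exp(-c_0\eps N)$,
$$
\|\hat f-f^*\|_{L_2}\le r:=\max\{r_d,s\}.
$$
If also $\E{\cal Q}_h\le\Theta\|h\|_{L_2}^2$ on $(F-f^*)\cap rD$, then on the same event $\E{\cal L}_{\hat f}\le(\Theta+c_0\theta\kappa^2\eps)r^2$.
\end{description}
\end{Theorem}

\proof
Let $c_1$ be the constant in \eqref{eq:quad} and put $c_0=1/(8c_1)$. Since $Q(\xi,\cdot)$ is convex and vanishes at $0$,
\begin{equation}\label{eq:curv}
{\cal Q}_h\ge\theta\IND_A\min\{h^2,\gamma|h|\}\ge\theta\min\{1,\gamma/t\}\,\IND_A\min\{h^2,t|h|\}\qquad(t>0).
\end{equation}
Set $\hat h=\hat f-f^*$. As $P_N{\cal L}_{\hat f}\le0$, we have $P_N{\cal Q}_{\hat h}\le2{\cal O}_N$. The first part follows from \eqref{eq:quad} and \eqref{eq:curv}.

For the second part we may assume that $x=c_0\eps N\ge1$. Let $t=\kappa r$, so that $d_N(t)\le c_0\eps N$, and consider a sample for which both \eqref{eq:quad} and \eqref{eq:rM} hold. If $h\in F-f^*$ and $\|h\|_{L_2}=r$, then $A\cap\{|h|\ge t\}$ has probability at least $\eps/2$. By \eqref{eq:quad}, $P_N\IND_A\min\{h^2,t|h|\}\ge2c_0\eps t^2$. Since $\min\{1,\gamma/t\}\ge s/r$, \eqref{eq:curv} yields
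$$
P_N{\cal Q}_h\ge2c_0\theta\kappa^2\eps\,rs .
$$
On the other hand, applying \eqref{eq:rM} to $(s/r)h$ shows that
\begin{equation}\label{eq:mult}
|P_N{\cal M}_h-\E{\cal M}_h|\le c_0\theta\kappa^2\eps\,rs\qquad\mbox{for all }h\in(F-f^*)\cap rD .
\end{equation}
Thus $P_N{\cal L}_f>0$ whenever $\|f-f^*\|_{L_2}=r$. The map $f\mapsto P_N{\cal L}_f$ is convex and vanishes at $f^*$, so it is positive at larger distances too. Therefore $\|\hat h\|_{L_2}\le r$. Finally, $P_N{\cal M}_{\hat h}\le P_N{\cal L}_{\hat f}\le0$, and by \eqref{eq:mult}, $\E{\cal M}_{\hat h}\le c_0\theta\kappa^2\eps r^2$. Adding $\E{\cal Q}_{\hat h}$ completes the proof.
\endproof

If $Pr(A|X)\ge1/2$, the first part is a bound on $\|\hat f-f^*\|_{(t)}$. For the squared loss, $A$ is the whole space when $\theta=1$, the scale $t$ is arbitrary, and ${\cal O}_N$ is the usual bound on the in-sample error. That bound therefore holds out of sample for every $\mu$, at the cost of a constant factor and the term $t^2(d_N(t)+x)/N$.

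Let us check that the second part contains Theorem \ref{thm:old}, up to the values of the constants. Suppose that $\ell$ is strongly convex in $[-\gamma,\gamma]$ with constant $\theta$, and use $\theta/2$ and $\gamma/2$ in the definition of $A$. Then $A\supset\{|\xi|\le\gamma/2\}$, and $Pr(A)\ge1-\eps/2$ once $\|\xi\|_{L_2}\le\gamma\sqrt{\eps/8}$. Decreasing $\kappa$ to at most $1/4$, we may take $s=2r_M$. If $\eps N$ exceeds an absolute constant (otherwise there is nothing to prove), Lemma \ref{lem:compare} shows that one may choose
$$
\mbox{any}\quad r_d>r_Q(c\sqrt\eps,\ c\kappa\eps).
$$
The same argument applies when the loss is curved only away from $0$, as in the independent noise case of \cite[Theorem 5.7]{M18}. All that matters is that $\xi$ is likely to fall well inside the curved region.

\section{Lipschitz losses and outliers}\label{sec:lip}

We now remove the multiplier parameter as well. The reference point is the function $f_0$ that minimizes the conditional risk given $X$. It need not belong to $F$; if it does, one may take $f^*=f_0$. In this section $\xi=f_0(X)-Y$.

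\begin{Assumption}\label{ass:lip}
The loss is $L$-Lipschitz. There are $\sigma>0$, $0<\beta\le1$ and $p\ge1$ such that, almost surely,
$$
\E(\ell'(\xi)\,|X)=0,\qquad\E\big(\Phi_p(|\xi|/\sigma)\,|X\big)\le1,
$$
and
$$
\E\big(Q(\xi,u)\IND_{\{|\xi|\le2\sigma\}}\,|X\big)\ge\frac{\beta L}\sigma u^2\qquad\mbox{for all }|u|\le\sigma .
$$
\end{Assumption}

For $p=1$ the moment condition reads $\E(|\xi|\,|X)\le\sigma$. In general it is a bound on the $p$-th moment, and it holds for all $p$ if $\E(e^{|\xi|/\sigma}|X)\le2$. For the Huber loss with parameter $3\sigma$ the last condition is automatic, with $\beta=1/12$: there $Q(\xi,u)=u^2/2$ on $\{|\xi|\le2\sigma\}$, an event of conditional probability at least $1/2$. For a quantile loss it holds with $L=1$ and $\beta=m\sigma/2$, provided that the conditional density of $\xi$ is at least $m$ on $[-\sigma,\sigma]$. Quantile losses are nowhere strongly convex, and so lie outside the scope of Theorem \ref{thm:old}.

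\begin{Theorem}\label{thm:lip}
Let $F$ be any convex class and let $\mu$ be any probability measure. Under Assumption \ref{ass:lip},
$$
\E\|\hat f-f_0\|_{(\sigma)}^2\le c(\beta)\Big(\frac\sigma L\inf_{f\in F}\E\big(\ell(f(X)-Y)-\ell(\xi)\big)+\sigma^2\,\frac{d_N(\sigma)+1}N\Big).
$$
If $f_0\in F$, then
\begin{equation}\label{eq:moments}
\Big(\E\|\hat f-f_0\|_{(\sigma)}^{2p}\Big)^{1/p}\le c(\beta)\,\sigma^2\,\frac{d_N(\sigma)+p}N .
\end{equation}
If, in addition, $\E(e^{|\xi|/\sigma}|X)\le2$, then for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:subexp}
\|\hat f-f_0\|_{(\sigma)}^2\le c(\beta)\,\sigma^2\,\frac{d_N(\sigma)+\log(e/\delta)}N .
\end{equation}
\end{Theorem}

The idea is to split the sample according to the size of the noise. Points with moderate noise are handled by Lemma \ref{lem:bounded}, and some of their curvature is left over. By Theorem \ref{thm:contraction}, it pays for the outliers.

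\medskip
\proof
If $f_0\in F$, let $H=F-F$. Otherwise fix $f_1\in F$ and let $H=F-F+\R(f_1-f_0)$. By adding to $\Omega$ a null point at which $F$ vanishes and $f_0$ does not, we may assume that $f_1-f_0\notin{\rm span}(F-F)$. A subspace $E$ of ${\rm span}(F-F)$ then has codimension larger by one in ${\rm span}\,H$, and $H\cap E=(F-F)\cap E$. In both cases $F-f_0\subset H$, and the dimension $d_t$ of $H$ exceeds that of $F-F$ by at most $1$.

Let $M=2\cdot10^5/\beta$ and $t=M\sigma$. Divide all the functions and $Y$ by $t$, and replace $\ell$ by $\ell(t\,\cdot)/(Lt)$. Thus we may assume that $t=L=1$ and $\sigma=1/M$.

Condition on $X_1,\dots,X_N$, and write $d$ for the dimension $d_1$ of $H$ on these points. Put
$$
g_i(u)=\ell(\xi_i)-\ell(\xi_i+u)=-\ell'(\xi_i)u-Q(\xi_i,u),
$$
let $I_i=\{|\xi_i|\le1\}$ and set $\nu_i=\E(\ell'(\xi_i)|I_i)$. The function $g_i$ is concave and $1$-Lipschitz, and $g_i\le|\xi_i|$ because $\ell$ is minimal at $0$. By convexity, $\E|\xi_i|\le\E\Phi_p(|\xi_i|)\le1/M$. Hence $Pr(I_i^c)\le1/M$, and since $\E\ell'(\xi_i)=0$, also $|\nu_i|\le2/M\le\beta/8$. By Assumption \ref{ass:lip} and the convexity of $Q(\xi_i,\cdot)$,
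\begin{equation}\label{eq:drift}
\E(g_i(u)|I_i)+\nu_iu=-\E(Q(\xi_i,u)|I_i)\le-\beta\min\{Mu^2,|u|\}\le-\beta\rho(u).
\end{equation}

\smallskip
{\it Moderate noise.} Write $h_i=h(X_i)$ and let
$$
Z_1=\sup_{h\in H}\sum_{i=1}^N\IND_{I_i}\Big(g_i(h_i)+\nu_ih_i+\frac\beta2\rho(h_i)\Big).
$$
Condition further on the set $J$ of indices for which $I_i$ occurs, and let $(g_i')_{i\in J}$ be conditionally independent copies of $(g_i)_{i\in J}$. By \eqref{eq:drift}, Jensen's inequality and symmetry,
$$
\|Z_1\|_p\le\Big\|\sup_{h\in H}\sum_{i\in J}\Big(\eps_i(g_i-g_i')-\frac\beta2\rho\Big)(h_i)\Big\|_p .
$$
The noise values defining $g_i$ and $g_i'$ lie in $[-1,1]$. Thus $(g_i-g_i')/4$ is bounded by $1$, is $1$-Lipschitz and vanishes at $0$. By Lemma \ref{lem:bounded} with $b=\beta/8$, $\|Z_1\|_p\le c(\beta)(d+p)$.

\smallskip
{\it Outliers.} Conditioning only on $X_1,\dots,X_N$, let
$$
\varphi_i(u)=\IND_{I_i^c}\,g_i(u)-\IND_{I_i}\big(\nu_iu+|\nu_i|\rho(u)\big),\qquad b_i=\frac\beta8\IND_{I_i},
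$$
and put $Z_2=\sup_{h\in H}\sum_i(\varphi_i-b_i\rho)(h_i)$. Each $\varphi_i$ is concave and vanishes at $0$, and $\E\varphi_i(u)\le-u\E\ell'(\xi_i)=0$. One may take
$$
\Lambda_i=\IND_{I_i^c}+2|\nu_i|\IND_{I_i},\qquad V_i=|\xi_i|\IND_{I_i^c}+|\nu_i|\IND_{I_i}.
$$
Then $\E\Lambda_i\le5/M$ and $\E\Phi_p(V_i)\le1/M+2|\nu_i|\le5/M$, while $\E b_i\ge\beta/16\ge700\cdot10/M$. By Theorem \ref{thm:contraction}, $\|Z_2\|_p\le c(d+p)$.

\smallskip
{\it Conclusion.} Add the sums defining $Z_1$ and $Z_2$. For every $h\in H$,
$$
\frac\beta4\sum_{i=1}^N\IND_{I_i}\rho(h_i)\le\sum_{i=1}^N\big(\ell(\xi_i+h_i)-\ell(\xi_i)\big)+Z_1+Z_2 .
$$
Remove the conditioning using Lemma \ref{lem:dim}, and apply Theorem \ref{thm:quad} to $A=\{|\xi|\le1\}$, noting that $Pr(A|X)\ge1/2$. Return to the original units, and use $\|\cdot\|_{(\sigma)}\le\|\cdot\|_{(t)}$ and $d_N(t)\le d_N(\sigma)$. We obtain a random variable $\Xi\ge0$ with $\|\Xi\|_p\le d_N(\sigma)+p$, such that every $f\in F$ satisfies
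$$
\|f-f_0\|_{(\sigma)}^2\le c(\beta)\,\frac\sigma LP_N\big(\ell(f(X)-Y)-\ell(\xi)\big)+c'(\beta)\,\frac{\sigma^2\Xi}N .
$$
For $f=\hat f$ the empirical mean is at most its value at any fixed member of $F$, and it is nonpositive if $f_0\in F$. This proves the first two assertions. The third follows from Markov's inequality with $p=\log(e/\delta)$.
\endproof

\subsection{The moment condition}

The assumption on the tails of the noise is essentially necessary, even in dimension one. Let $F=\{x\mapsto ax:a\in\R\}$ and $\ell(u)=|u|$, and let $Y=W$ be symmetric and independent of $X$, so that $f_0=0$. Let $X=N$ with probability $1/N$ and $X=1$ otherwise.

With probability at least $1/e$, exactly one $X_i$ equals $N$. Its weight exceeds that of all the other points together, so ERM selects $a=W_i/N$. Therefore
$$
Pr\big(\|\hat f-f_0\|_{(\sigma)}=\sigma\big)\ge e^{-1}Pr(|W|\ge N\sigma).
$$
Here $d_N(\sigma)\le1$. If \eqref{eq:moments} holds with a constant $C$ for all $N$ and all designs, then $Pr(|W|\ge N\sigma)\le e\,(2Cp/N)^p$. In other words, $W$ must belong to weak $L_p$. Likewise, \eqref{eq:subexp} forces $W$ to be subexponential. With a heavy-tailed noise, logarithmic dependence on $1/\delta$ does require an assumption on $\mu$, such as the subgaussian one of \cite{M18}.

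\subsection{Examples}

\subsubsection{Linear functionals on $\R^n$ and on a Hilbert space}

If $F$ consists of linear functionals on $\R^n$, then $d_N\le n$. Thus \eqref{eq:subexp} gives the gaussian rate $\sigma^2(n+\log(e/\delta))/N$ for Huber and quantile regression, whatever the law of $X$. Under a small-ball condition, \eqref{eq:convert} turns it into
$$
\|\hat f-f_0\|_{L_2}^2\le c(\beta)\,\frac{\sigma^2}{\kappa^2\eps}\cdot\frac{n+\log(e/\delta)}N,
$$
provided that $N\ge c'(\beta)(n+\log(e/\delta))/\eps$. In comparison, Theorem \ref{thm:old} for the whole of $\R^n$ needs $N\gtrsim n/(\kappa^2\eps^3)$, and has the square of the factor $1/(\kappa^2\eps)$.

Next, let $X$ take values in a Hilbert space, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\E X\otimes X$, and let $F=\{\langle v,\cdot\rangle:\|v\|\le1\}$. Taking $E$ orthogonal to the first $m$ eigenvectors,
$$
d_N(t)\le m+\frac2t\Big(N\sum_{j>m}\lambda_j\Big)^{1/2}.
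$$
If $\lambda_j\le j^{-2a}$ for some $a>1/2$ and $\sigma=1$, the resulting rate is the usual $N^{-2a/(2a+1)}$, with no assumption on the eigenfunctions.

\subsubsection{The ball $B_1^n$ with a few large entries}

Theorem \ref{thm:old} can be far from the truth even when its assumptions hold with absolute constants. We use a spiky design of the kind considered in \cite{LecM,CLL,BM}. Let $n=N^7$ and $F=\{\langle v,\cdot\rangle:v\in B_1^n\}$. Let $X$ have independent symmetric coordinates, of modulus $N^2$ with probability $1/(nN)$ and of modulus $1$ otherwise. Their fourth moments are at most $2$, so by the Paley--Zygmund inequality $F-F$ satisfies the small-ball condition with absolute constants. Let $Y$ be a standard gaussian that is independent of $X$, and use the Huber loss with $\sigma=2$. Then $f^*=f_0=0$.

With probability at least $1/e$, exactly one of the $nN$ entries of the sample is large, say in the $j$-th coordinate. For $r\le1$, the function $h=\langle re_j/2,\cdot\rangle$ belongs to $F\cap rD$, and $|\sum_i\eps_ih(X_i)|\ge r(N^2-N)/2$. Hence $r_Q\ge1$ for large $N$. In the same way $|P_N{\cal M}_h|\gtrsim rN$ with constant probability, and so $r_M\gtrsim1$ when $\delta$ is a small constant. The outcome of Theorem \ref{thm:old} is no better than the diameter of $F$.

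However, the expected number of sample points with a large entry is at most $1$, and all the others belong to $\{-1,1\}^n$. By Lemma \ref{lem:dim},
$$
d_N(t)\le1+2t^{-1}\sqrt{2N\log(2n)}.
$$
Thus one may take $r_d\sim\sqrt{(\log n)/N}$ in Theorem \ref{thm:main}. By \eqref{eq:subexp} and \eqref{eq:convert}, with probability at least $1-\delta$,
$$
\|\hat f-f^*\|_{L_2}^2\lesssim\sqrt{\frac{\log n}N}+\frac{\log(e/\delta)}N ,
$$
which is the rate one has for a gaussian design.

\end{document}
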